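# A Four-Fifths Threshold for Nonconvex Matrix Completion with Randomly Parameterized Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Ma proved that matrix completion with linearly parameterized factors has no spurious local minima under an algebraic condition, Correlated Parametric Factorization. We study the same objective for a *typical* linear parameterization, namely a random one that contains the true factors. Their condition then fails, and the landscape is not monotone in the amount of prior information. At every rank $r\ge2$, removing a small fixed fraction of the parameters by correct linear constraints creates a spurious local minimum behind a barrier of constant height. Removing more parameters eliminates all such minima. We locate the second transition for every spectrum: the critical fraction of parameters kept is $\frac1r\sum_k 4\sigma_k/(4\sigma_k+\sigma_r)$, up to an error of $3/r$. For equal singular values this is $4/5$. Below the transition, and outside an explicit null set of spectra and fractions, every second-order critical point recovers the matrix exactly. All results hold with $O(n\log n)$ observed entries.

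## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $M^\star\in\mathbb R^{n_1\times n_2}$ given its entries on a random set $\Omega$. A standard nonconvex approach [9, 10] minimizes

$$
f(Z)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M^\star)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2+\lambda G_\alpha(Z),\qquad Z=\begin{bmatrix}X\\Y\end{bmatrix}\in\mathbb R^{n\times r}.
$$

Here $n=n_1+n_2$, $p$ is the sampling rate, $\mathcal P_\Omega$ sets unobserved entries to zero, and $G_\alpha(Z)=\sum_i(\|Z_{i,\cdot}\|_2-\alpha)_+^4$.

Chen, Li and Ma [6] encode prior information by a linear map $\theta\mapsto Z(\theta)$ on $\mathbb R^d$, and minimize

$$\tilde f(\theta)=f(Z(\theta)).\tag{1.1}$$

They show that (1.1) has no spurious local minima under *Correlated Parametric Factorization* (CPF). This condition requires, for every $\theta$, a balanced exact factorization $Z(\xi)$ of $M^\star$ with $Z(\theta)^\top Z(\xi)\succeq0$. It holds for subspace-constrained, positive semidefinite and skew-symmetric matrices. In each case a group of rotations acts on the parameters and aligns $\xi$ with $\theta$.

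Most linear parameterizations have no such symmetry. We ask what the landscape of (1.1) looks like when the range of $Z(\cdot)$ is a random $d$-dimensional subspace through the true factors. Equivalently, we are given $nr-d$ random linear constraints on the factors, all of them correct.

There are three regimes.

- With no constraints, there are no spurious local minima [6, 9].
- With a small positive fraction of constraints, there is a spurious local minimum behind a barrier of constant height.
- Once $d/n$ falls below
$$\delta_\star=\sum_{k=1}^r\frac{4\sigma_k}{4\sigma_k+\sigma_r},\tag{1.2}$$
up to an absolute additive constant, these minima are gone. Here $\sigma_1\ge\dots\ge\sigma_r>0$ are the singular values of $M^\star$.

A heuristic explains (1.2). Let $W$ be the true factor, and let $g_k=2\sigma_k$ be the eigenvalues of $W^\top W$. The random constraints act on $2f$ like a penalty $\frac\omega2\|Z-W\|_F^2$, where $\sum_k g_k/(g_k+\omega)\approx d/n$. Along the weakest singular direction, the penalized objective is $\frac14(z^2-g_r)^2+\frac\omega2(z-\sqrt{g_r})^2$. Its derivative is
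$$(z-\sqrt{g_r})(z^2+\sqrt{g_r}\,z+\omega),$$
so there is a second well exactly when $\omega<g_r/4$. In that well one latent direction is reflected, and no rotation can undo a single reflection. The proof must justify this picture and also exclude every other kind of minimum.

### 1.1 Related Work

The geometric analysis of matrix completion is due to Ge, Lee and Ma [10], and was refined in [5, 9]. The closest work is [6], whose objective and sampling estimates we use. Later results on subspace constraints include the landscape theorem of Zilber and Nadler [22] and the sample-efficient analysis of Yang and Ma [21]. Both concern a parameterization that satisfies CPF. The recent landscape theorems of McRae and Zhang [19] and McRae [18] vary the measurement operator and leave the factors free. Le, Riccietti and Gribonval [13] show that particular support constraints on factors can create spurious minima. We know of no earlier result that determines, in terms of their number, when typical constraints on the factors create spurious minima.

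Optimization in random subspaces was used by Li et al. [15] to measure intrinsic dimension. Uni-LoRA [16] generates low-rank factors by a sparse random linear map. The phase transitions studied in [7, 12] concern whether a random subspace reaches a low loss. Our subspace always contains an exact solution, and the transition concerns the other local minima.

Two ideas in the proof come from elsewhere. That a random projection acts like a ridge penalty is known for quadratic problems [8, 14]. Obtaining sharp statements from Gordon's theorem [11] together with duality is familiar in convex recovery [1]. We combine them to pass second-order conditions of the nonconvex problem to a limit, and then analyze the limit.

### 1.2 Notation

From now on $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the nuclear and spectral norms. We put $\|Z\|_{2,4}^4=\sum_i\|Z_{i,\cdot}\|^4$ and $n_{\min}=\min(n_1,n_2)$. We abbreviate $S+\omega I$ to $S+\omega$. The orthogonal projector onto a subspace $L$ is $P_L$. "With high probability" means with probability tending to one as $n\to\infty$.

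### 1.3 Organization of the Paper

Section 2 states the model and the results. Section 3 reduces them to a problem of fixed dimension and analyzes that problem. Section 4 discusses what remains open. The lemmas behind the reduction are proved in the appendix.

## 2 Main Results

### 2.1 Assumptions

Let $M^\star=U^\star\Sigma V^{\star\top}$ be a reduced SVD. The true factor is
$$W=\begin{bmatrix}U^\star\\V^\star\end{bmatrix}\Sigma^{1/2}.$$

**Assumption 1 (Ground truth).** The rank $r\ge2$ and the spectrum $\sigma=(\sigma_1,\dots,\sigma_r)$ are fixed as $n\to\infty$, and $n/n_{\min}$ is bounded. For a fixed $\mu$, all rows of $U^\star$ and $V^\star$ have squared norm at most $\mu r/n_{\min}$.

**Assumption 2 (Sampling and tuning).** Each entry is observed independently with probability $p$. For a sufficiently large absolute constant $C_0$,
$$p\ge C_0\frac{\mu r\log n}{n_{\min}},\qquad C_0\sqrt{n/p}\le\lambda=o(n),\qquad \sqrt{\mu r\sigma_1/n_{\min}}\le\alpha=O(n^{-1/2}).$$

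These ranges include the orders of $\lambda$ and $\alpha$ prescribed in [6].

**Model 1 (Random parameterization).** The map $Z(\cdot)$ is a linear isomorphism from $\mathbb R^d$ onto $L=\mathbb RW\oplus L_0$, with $Z(\xi)=W$. Here $L_0$ is a uniformly random $(d-1)$-dimensional subspace of $W^\perp\subset\mathbb R^{n\times r}$, independent of $\Omega$. We assume $d/n\to\delta\in(0,r)$.

For example, one may take $Z(\theta)=\theta_1W+\sum_{i\ge2}\theta_iA_i$ with independent standard Gaussian matrices $A_i$.

### 2.2 A Threshold Theorem

A *second-order critical point* has zero gradient and positive semidefinite Hessian. An *$\varepsilon$-trap* is a non-global local minimum $\hat\theta$ such that every continuous path from $\hat\theta$ to a point of smaller value reaches the level $\tilde f(\hat\theta)+\varepsilon$.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 and Model 1 hold, and let $\delta_\star$ be as in (1.2).*

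*(a) Let $\delta\le\max\{\delta_\star-3,\ 1/3\}$. For every $\varepsilon>0$, with high probability $\tilde f$ has no $\varepsilon$-trap. If moreover $(\sigma,\delta)\notin\mathcal N_r$, then with high probability the only second-order critical points of $\tilde f$ are $\pm\xi$.*

*(b) Let $\delta\ge\min\{\delta_\star+2,\ r-1/9\}$. There is $\varepsilon=\varepsilon(\sigma,\delta)>0$ such that, with high probability, $\tilde f$ has an $\varepsilon$-trap $\hat\theta$ with $\|X(\hat\theta)Y(\hat\theta)^\top-M^\star\|\ge\varepsilon$.*

*The set $\mathcal N_r\subset\mathbb R^{r+1}$ is defined by (3.7). It has Lebesgue measure zero. For odd $r$ it contains no point with $\sigma_1=\dots=\sigma_r$.*

Both regimes are nonempty for every $r\ge2$ and every spectrum. Part (a) lies outside the theory of [6], by the following observation.

**Proposition 2.2.** *In the setting of Theorem 2.1, CPF fails with high probability for every $\delta\in(0,r)$.*

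### 2.3 Implication for Equal Singular Values

Let $\gamma=\delta/r$ be the fraction of parameters kept. Every summand in (1.2) is at least $4/5$, with equality when $\sigma_k=\sigma_r$. This gives the following.

**Corollary 2.3.** *If $\gamma\le\frac45-\frac3r$, then Theorem 2.1(a) applies to every spectrum. If $\frac45+\frac2r\le\gamma<1$ and $\sigma_1=\dots=\sigma_r$, then Theorem 2.1(b) applies.*

Thus $4/5$ is the sharp constant at large rank, and perfect conditioning is the worst case. At the other extreme, if $\sigma_{r-1}\ge r\sigma_r$ and $r\ge4$, then $r-\delta_\star<1/2$. In that case $n/9$ constraints create a trap, while $3.5\,n$ constraints leave none, however large $r$ is.

## 3 Proofs

### 3.1 An Auxiliary Problem

Put $\Gamma=W^\top W=\operatorname{diag}(g_k)$, so that $g_k=2\sigma_k$, and let $w_k=\sqrt{g_k}$. Rescaling $M^\star$, $Z$ and $\alpha$, we assume $g_r=1$. Set
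$$q=r-\delta,\qquad q_\star=r-\delta_\star=\sum_k\frac1{4g_k+1}.$$

Let $\bar W$ be $W$ with its lower block negated. The matrix $Q=[W\Gamma^{-1/2},\bar W\Gamma^{-1/2}]$ has $2r$ orthonormal columns. Write $Z_\perp=(I-QQ^\top)Z$. The population version of $2f$, without the row penalty, is
$$F(Z)=\|XY^\top-M^\star\|^2+\tfrac14\|X^\top X-Y^\top Y\|^2=\tfrac14\|ZZ^\top-WW^\top\|^2+\tfrac12\|\bar W^\top Z\|^2.\tag{3.1}$$

The *profile* of $Z$ is $(B,C)=(Q^\top Z,(Z_\perp^\top Z_\perp)^{1/2})$. With $H=\operatorname{diag}(\Gamma,-\Gamma)$, we have
$$F(Z)=\Phi(B,C):=\tfrac14\|B^\top B+C^2\|^2-\tfrac12\langle B,HB\rangle+\tfrac14\|\Gamma\|^2.$$
Let $B_\star=Q^\top W$. For $B\in\mathbb R^{2r\times r}$ and symmetric $C$, define
$$A=B_\star^\top B,\qquad t=\frac{\operatorname{tr}A}{\operatorname{tr}\Gamma},\qquad B^\circ=B-tB_\star,\qquad \Theta(B,C)=\|B^\circ\|^2+\|C\|^2-\frac{(\operatorname{tr}C)^2}{q}.$$

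In the limit, the random subspace is replaced by a cone and by part of its boundary:
$$\mathcal K=\{C\succeq0,\ \Theta\le0\},\qquad \mathcal M=\{0\prec C\prec(\operatorname{tr}C/q)I,\ \Theta=0\}.$$
On $\mathcal M$ we have $\|C\|^2<(\operatorname{tr}C)^2/q$. Hence $B^\circ\ne0$ there, and $\mathcal M$ is a smooth hypersurface.

Call $(B,C)\in\mathcal M$ *stable* if there are $\omega,\nu>0$ with two properties. First, with $S=B^\top B+C^2$,
$$BS-HB=-\omega B^\circ,\qquad C=\nu(S+\omega)^{-1},\qquad \omega\operatorname{tr}(S+\omega)^{-1}=q.\tag{3.2}$$
These equations say that $\mathcal L=\Phi+\frac\omega2\Theta$ has zero gradient. Second, the Hessian of $\mathcal L$ is positive semidefinite on the tangent space of $\mathcal M$. In a direction $(\dot B,\dot C)$, this Hessian equals
$$\tfrac12\|B^\top\dot B+\dot B^\top B+C\dot C+\dot CC\|^2+\langle\dot B^\top\dot B+\dot C^2,S\rangle-\langle\dot B,H\dot B\rangle+\omega\,\Theta(\dot B,\dot C).\tag{3.3}$$

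### 3.2 Proof of Theorem 2.1

Appendix A.1 defines *typical* sequences of realizations of $(L,\Omega)$. Every subsequence of dimensions has a further subsequence along which the realization is almost surely typical. It therefore suffices to prove each conclusion for all large $n$ along a typical sequence.

A bounded sequence $Z_n\in L$ is *flat* if $\lambda\|Z_n\|_{2,4}^4\to0$. It is *nearly flat* if, for every $\eta>0$, it is eventually within $\eta$ of some flat sequence. Both classes are vector spaces.

The first two lemmas connect $f$ with the auxiliary problem.

**Lemma 3.1.** *Along a typical sequence the following hold.*

1. *Every limit of profiles of a bounded sequence in $L$ belongs to $\mathcal K$. For large $n$, the map $Z\mapsto Q^\top Z$ sends $L$ onto $\mathbb R^{2r\times r}$, and the only $Z\in L$ with $Z_\perp=0$ are the multiples of $W$.*
2. *Uniformly in $Z$, $2f(Z)\ge F(Z)-o(1)(1+\|Z\|^2)$. Along flat sequences, $2f-F\to0$.*
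3. *There are smooth maps $\Psi_n:\mathcal M\to L$ whose derivatives of every order are locally bounded, uniformly in $n$. For each $\zeta\in\mathcal M$, the sequence $\Psi_n(\zeta)$ is nearly flat and its profile tends to $\zeta$.*

*Proof.* See Appendix A.2.

**Lemma 3.2.** *Along a typical sequence, let $\hat Z_n\ne\pm W$ be second-order critical points of $f|_L$. Then, along a subsequence, $\hat Z_n$ is flat and $\hat Z_n-\Psi_n(\zeta)\to0$ for some stable $\zeta\in\mathcal M$.*

*Proof.* See Appendix A.3.

The next two lemmas analyze the auxiliary problem.

**Lemma 3.3.** *Let $q\ge\min\{q_\star+3,\ r-1/3\}$. If a stable point exists, then $r\ge3$ and $(\sigma,\delta)\in\mathcal N_r$, and the matrix $A$ of that point is nonzero, symmetric and traceless.*

*Proof.* See Section 3.3.

Let $\mathcal A$ be the closed set of $r\times r$ matrices with $\det A<0$, $\sigma_{\min}(A)\ge1/2$ and, if $r$ is odd, $\operatorname{tr}A\ge0$. Let $\mathcal R=\{(B,C)\in\mathcal K:B_\star^\top B\in\mathcal A\}$.

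**Lemma 3.4.** *Let $0<q\le\max\{q_\star-2,\ 1/9\}$. Every minimizer of $\Phi$ on $\mathcal R$ has $A$ in the interior of $\mathcal A$, and some minimizer belongs to $\mathcal M$.*

*Proof.* See Section 3.4.

**Proof of part (a).** If $(\sigma,\delta)\notin\mathcal N_r$ or $r=2$, there is no stable point, and Lemma 3.2 gives the claim.

Otherwise, suppose that $\varepsilon$-traps $\hat Z_n$ exist for infinitely many $n$. Let $\zeta=(B,C)$ be given by Lemma 3.2. Since $r\ge3$ and $A\neq0$, the symmetric matrix $A$ has orthonormal eigenvectors $v,v'$ whose eigenvalues satisfy $\beta+\beta'\ne0$. For $K=vv'^\top-v'v^\top$,
$$\operatorname{tr}(Ae^{sK})=(\beta+\beta')(\cos s-1).$$
Hence $a(s)=\|(Be^{sK})^\circ\|/\|B^\circ\|$ lies in $(0,1)$ for $0<s\le s_0$, if $s_0$ is small. The curve $\zeta(s)=(Be^{sK},a(s)e^{-sK}Ce^{sK})$ stays in $\mathcal M$, and $\Phi(\zeta(s))<\Phi(\zeta)$ for these $s$.

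By Lemma 3.1(3), the path $\Psi_n(\zeta(s))$ can be approximated to any fixed accuracy by a polygon with a fixed number of flat vertices, the first being $\hat Z_n$. On this polygon $2f-F\to0$ uniformly. For sufficient accuracy and large $n$, the polygon stays below the level $f(\hat Z_n)+\varepsilon$ and ends below $f(\hat Z_n)$. This is a contradiction. ∎

**Proof of part (b).** Let $m_0$ be the minimum of $\Phi$ on $\mathcal R$, and let $m_1$ be its minimum on the part where $A\in\partial\mathcal A$. Coercivity and Lemma 3.4 give $m_0<m_1$. No multiple of $\Gamma$ lies in $\mathcal A$, so $B^\circ\ne0$ and $C\ne0$ on $\mathcal R$. As $\Phi(B,C)\ge\Phi(B,0)+\frac14\|C^2\|^2$ and $\Phi\ge0$, we get $m_0>0$.

Let $\hat Z_n$ minimize $f$ on the closed set $\mathcal R_n=\{Z\in L:W^\top Z\in\mathcal A\}$. Take a minimizer $\zeta\in\mathcal M$ from Lemma 3.4. Sufficiently close flat approximations of $\Psi_n(\zeta)$ lie in $\mathcal R_n$, so $\limsup 2f(\hat Z_n)\le m_0$. Parts 1 and 2 of Lemma 3.1 now show that:

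- $\hat Z_n$ exists and is bounded, and $2f(\hat Z_n)\to m_0$;
- the profiles of $\hat Z_n$ accumulate only at minimizers of $\Phi$ on $\mathcal R$;
- $2f\ge m_1-o(1)$ on the relative boundary of $\mathcal R_n$ in $L$.

Thus $\hat Z_n$ is a local minimum of $f|_L$. It is not global, because $f(W)=0$. A path to a smaller value must leave $\mathcal R_n$, so $\hat Z_n$ is an $\frac14(m_1-m_0)$-trap.

Finally, suppose that $e=\|XY^\top-M^\star\|\le\sigma_r/2$. Then $X$ and $Y$ have least singular value at least $\sigma_r/(2\|Z\|)$. Projecting off the column and row spaces of $M^\star$ gives $\|Z_\perp\|\le4e\|Z\|/\sigma_r$. Since $\|C\|$ is bounded below on the compact set of minimizers, the error $e$ at $\hat Z_n$ is bounded below too. ∎

**Proof of Proposition 2.2.** An exact factorization with $r$ columns has $Z_\perp=0$. If it lies in $L$, it equals $\pm W$ by Lemma 3.1(1). CPF would then make $W^\top Z$ symmetric for every $Z\in L$. This contradicts the surjectivity in the same lemma. ∎

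### 3.3 Analysis below the Threshold

We prove Lemma 3.3. Let $(B,C)$ be stable. Replacing $B$ by $-B$ if necessary, assume $t\ge0$.

#### 3.3.1 General properties of stable points

The lower block $\bar B$ of $B$ satisfies $\bar B(S+\omega)+\Gamma\bar B=0$. Pairing this with $\bar B$ gives $\bar B=0$. We identify $B$ with its upper block. Then $A=\Gamma^{1/2}B$ and
$$B(S+\omega)-\Gamma B=\omega t\,\Gamma^{1/2},\qquad B^\top B=\chi(S+\omega),\qquad \chi(u):=u-\omega-\nu^2/u^2.\tag{3.4}$$
Note that $\chi'>1$ on $(0,\infty)$.

Pairing $\nabla\mathcal L=0$ with $(B,C)$ gives
$$\|S\|=\|A\|.\tag{3.5}$$

For skew-symmetric $K$, let $\psi(s)=\operatorname{tr}(Ae^{sK})$. Along the curve $(Be^{sK},e^{-sK}Ce^{sK})$, the function $\Phi$ is constant, and $\Theta$ equals a constant minus $\psi(s)^2/\operatorname{tr}\Gamma$. Since $\nabla\mathcal L=0$, we have $\psi(0)\psi'(0)=0$, so the curve is tangent to $\mathcal M$. Stability then gives
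$$\psi'(0)^2+\psi(0)\psi''(0)\le0.$$
Hence $\operatorname{tr}(AK)=0$ for all skew-symmetric $K$, and $A$ is symmetric. If $t>0$, then also $\operatorname{tr}(AK^2)\le0$, so any two eigenvalues of $A$ have a nonnegative sum.

The direction $(B_\star,0)$ is tangent, and (3.3) gives $2\|A\|^2+\langle\Gamma,S\rangle\ge\|\Gamma\|^2$. By (3.5) and Cauchy–Schwarz,
$$\|S\|\ge\|\Gamma\|/2.\tag{3.6}$$

#### 3.3.2 The case $t=0$

Let $u_0$ be the positive zero of $\chi$. By (3.4), $B$ maps an orthonormal eigenbasis of $S+\omega$ to orthogonal vectors. It annihilates the eigenvectors with eigenvalue $u_0$. It maps the others to eigenvectors of $\Gamma$ with the same eigenvalue, which exceeds $u_0$.

Let $x\in\ker B^\top$ be a unit eigenvector of $\Gamma$ with eigenvalue $g$, and let $v\in\ker B$ be a unit vector. The direction $(xv^\top,0)$ is tangent, and (3.3) is at most $u_0-g$ in that direction. So $g\le u_0$.

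It follows that $S+\omega$ has eigenvalues $u_k=\max(g_k,u_0)$, and that $A$ has singular values $\sqrt{u_k\chi(u_k)}$. The set $\mathcal I=\{k:g_k>u_0\}$ is nonempty because $B^\circ\ne0$. Since $A$ is symmetric and traceless, (3.2) and (3.5) give signs $\epsilon_k$ such that
$$\sum_{k\in\mathcal I}\epsilon_k\sqrt{g_k\chi(g_k)}=0,\qquad \sum_{k\in\mathcal I}g_k\chi(g_k)=\sum_{k=1}^r(u_k-\omega)^2,\qquad \sum_{k=1}^r\frac\omega{u_k}=r-\delta.\tag{3.7}$$

We define $\mathcal N_r$ as the set of $(\sigma,\delta)$ for which (3.7), with $g=2\sigma$, has a solution $\omega,\nu>0$, $\epsilon_k=\pm1$ with $\mathcal I\ne\emptyset$. This condition is invariant under scaling of $\sigma$.

To see that $\mathcal N_r$ is null, fix $\mathcal I$ and the signs, and regard all of $g_1,\dots,g_r$ as variables. Both signs must occur. So the partial derivatives of the first equation in the variables $g_k$, $k\in\mathcal I$, take both signs. Those of the second equation are $\omega+\nu^2/g_k^2>0$. The two gradients are therefore independent, and the solutions $(g,\omega,\nu)$ form an $r$-dimensional manifold. By the third equation, $\mathcal N_r$ lies in finitely many smooth images of such manifolds in $\mathbb R^{r+1}$. Hence it is null.

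If all $g_k$ are equal, then $\mathcal I=\{1,\dots,r\}$, and the first equation forces $r$ to be even.

Finally, if $r=2$, then (3.6) gives $g_1-\omega=\|S\|_{\rm op}\ge g_1/\sqrt8$. Thus $q<1+\omega/g_1<5/3$, contrary to the hypothesis. This proves Lemma 3.3 when $t=0$.

#### 3.3.3 The case $t>0$: exactly one direction is reflected

Multiplying the first equation of (3.4) on the right by $B^\top$ shows that $\Gamma^{1/2}(A^2+\omega tA)\Gamma^{-1/2}$ is symmetric. Thus $A^2+\omega tA$ commutes with $\Gamma$. The map $x\mapsto x^2+\omega tx$ is injective on the spectrum of $A$, because pairwise sums of eigenvalues are nonnegative. So $A$ commutes with $\Gamma$.

After an orthogonal change of basis preserving $\Gamma$, we have $B=\operatorname{diag}(b_k)$. Since $\chi$ is injective, also $S=\operatorname{diag}(s_k)$ and $C=\operatorname{diag}(c_k)$. Put
$$u_k=s_k+\omega,\qquad a_k=u_k-g_k,\qquad e_k=s_k-g_k,\qquad x_k=b_k/(tw_k).$$
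Equation (3.4) and the definition of $t$ become
$$a_kx_k=\omega,\qquad \sum_kg_k(x_k-1)=0.\tag{3.8}$$

Equation (3.5) reads $\sum_k(e_k^2+g_ke_k+g_kc_k^2)=0$. Substituting $e_k=\omega(1/x_k-1)$ in the middle term and using (3.8), we obtain
$$\sum_k\Big[e_k^2+g_kc_k^2+\omega g_k\frac{(x_k-1)^2}{x_k}\Big]=0.\tag{3.9}$$
Since $c_k>0$, some $x_k$ is negative. Only one is negative, because $w_kb_k+w_lb_l\ge0$ for $k\ne l$.

We claim that the negative index has the smallest $g_k$. Let $x_k<0<x_l$. Consider the tangent direction with entries $\dot B_{kl}=z_1$, $\dot B_{lk}=z_2$, $\dot C_{kl}=\dot C_{lk}=z_3$, and zeros elsewhere. Then (3.3) equals
$$\big(b_kz_1+b_lz_2+(c_k+c_l)z_3\big)^2+(u_l-g_k)z_1^2+(u_k-g_l)z_2^2+(u_k+u_l)z_3^2.$$
Let $\phi^{-1}=1+(c_k+c_l)^2/(u_k+u_l)$. From $c_k=\nu/u_k$ and $b_k^2=\chi(u_k)$ we get $\phi(b_k^2-b_l^2)=u_k-u_l$. Minimizing over $z_3$ therefore leaves the quadratic form with matrix
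$$N=\begin{bmatrix}a_k+\phi b_l^2&\phi b_kb_l\\ \phi b_kb_l&a_l+\phi b_k^2\end{bmatrix}.$$
Using $a_kb_k=\omega tw_k$ and $a_lb_l=\omega tw_l$, we find
$$(a_k-a_l)\det N=(g_k-g_l)(\phi\,\omega^2t^2-a_ka_l).$$
As $a_k<0<a_l$ and $\det N\ge0$, we conclude that $g_k\le g_l$. We may thus take the negative index to be $r$.

#### 3.3.4 The case $t>0$: bounding $q$

Write $y=-x_r>0$ and $\beta=-b_r=ty$. By (3.8),
$$\omega(1+1/y)=1-s_r\le1-\beta^2.\tag{3.10}$$
In particular $\omega<1$ and $\beta<1$. By (3.6), some $s_k\ge1/2$. Since $q=\sum_k\omega/u_k$, this gives $q<r-1/3$.

It remains to prove $q<q_\star+3$, which contradicts the hypothesis. This is trivial for $r=2$, so let $r\ge3$.

The number $t$ is a weighted mean of the ratios $b_k/w_k$. If the largest ratio exceeded $1$, its index would have $e_k>0$, hence $x_k<1$, and the ratio would be smaller than $t$. This is impossible. So $b_k\le w_k$ for all $k$, and $t<1$. For $k<r$ we get $1/x_k\ge t$, that is,
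$$u_k\ge g_k+\omega t,\qquad -e_k\le\omega(1-t).\tag{3.11}$$

We use the following inequality twice:
$$(1-t)r\le(1-t)\sum_kg_k=1+\beta+\sum_{k<r}(g_k-w_kb_k).\tag{3.12}$$

First, for $k<r$, we have $b_k^2-\beta^2=\chi(u_k)-\chi(u_r)\ge g_k-1$, because $u_r<1\le g_k<u_k$. Cauchy–Schwarz gives
$$w_kb_k\ge\sqrt{g_k(g_k-1+\beta^2)}\ge g_k-1+\beta.$$
Then (3.12) yields $tr\ge(r-2)\beta$. Together with (3.10), this gives
$$y\le\bar y:=\frac r{r-2},\qquad \omega\le\frac{y}{1+y}\le\frac r{2(r-1)}.\tag{3.13}$$

Second, (3.9) and (3.10) imply
$$\sum_kc_k^2\le\omega\frac{(1+y)^2}y-e_r^2=(1-s_r)(y+s_r)\le\bar y.$$
For $k<r$ we also have $g_k-w_kb_k\le g_k-b_k^2=c_k^2-e_k$. Combining this with (3.11)–(3.13) gives $(1-t)r\le1+t\bar y+\bar y+(1-t)r/2$. Therefore
$$1-t\le(6r-4)/r^2.\tag{3.14}$$

If $3\le r\le6$, we use $u_k\ge g_k$ for $k<r$, the bound $1/(4g_k+1)\ge1/(5g_k)$, and (3.13). They give
$$q-q_\star<\frac45+(r-1)\Big(\frac r{2(r-1)}-\frac15\Big)=1+\frac{3r}{10}<3.$$

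If $r\ge7$, we note that (3.10) gives
$$\frac1\omega\ge\frac t{\beta(1-\beta)}+\frac{1-t}{1-\beta^2}\ge1+3t.$$
By (3.11), each $k<r$ satisfies
$$\frac\omega{u_k}-\frac1{4g_k+1}\le\frac{(1-t)(3g_k+1)}{\big((1+3t)g_k+t\big)(4g_k+1)}\le\frac45\cdot\frac{1-t}{1+4t}.$$
Summing and using (3.14), we obtain
$$q-q_\star<\frac45\Big(1+\frac{(r-1)(6r-4)}{(r-4)(5r-4)}\Big)\le\frac45\Big(1+\frac{76}{31}\Big)<3.$$
This completes the proof of Lemma 3.3. ∎

### 3.4 Analysis above the Threshold

We prove Lemma 3.4. Note that $q\le q_\star$, because $q_\star\ge1/5$.

#### 3.4.1 Reduction to diagonal matrices

For $P\succeq0$ and $\eta\ge0$, let
$$V(P,\eta)=\min\big\{\|P+T\|^2:\ T\succeq0,\ (\operatorname{tr}T^{1/2})^2/q-\operatorname{tr}T\ge\eta\big\}.$$
The feasible set is nonempty since $q<r$. It is convex since $(\operatorname{tr}T^{1/2})^2=\inf_{R\succ0}\langle T,R\rangle\operatorname{tr}R^{-1}$ is concave.

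Thus $V$ is convex, orthogonally invariant and Loewner-nondecreasing in $P$. It is therefore nondecreasing under weak majorization of the eigenvalues of $P$. Scaling $T$ shows that $V$ is strictly increasing in $\eta$. For diagonal $P$, averaging over sign conjugations gives a diagonal optimal $T$.

Let $(B,C)$ minimize $\Phi$ on $\mathcal R$, and let $\tau_1\ge\dots\ge\tau_r$ be the singular values of $A$. Set $b_k=\tau_k/w_k$ for $k<r$, and $b_r=-\tau_r$. Let $B'$ have upper block $\operatorname{diag}(b_k)$ and lower block zero. We compare $B'$ with $B$.

- We have $\langle B',HB'\rangle=\|A\|^2\ge\langle B,HB\rangle$.
- By the Gelfand–Naimark theorem [3, Section III.4], the singular values of a product log-majorize the products of the oppositely ordered singular values of its factors. Apply this to $\Gamma^{-1/2}A$, and use $B^\top B\succeq A^\top\Gamma^{-1}A$. It follows that the eigenvalues of $B^\top B$ weakly majorize $(b_k^2)$.
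- A matrix with negative determinant has trace at most $\tau_1+\dots+\tau_{r-1}-\tau_r$ [20]. For even $r$ this also applies to $-A$, and for odd $r$ we have $\operatorname{tr}A\ge0$. So $|\operatorname{tr}A|\le\sum_kw_kb_k$, and hence $\|B'^\circ\|\le\|B^\circ\|$. The last inequality is strict if $r$ is odd and $\operatorname{tr}A=0$.

By minimality, $\operatorname{tr}A>0$ when $r$ is odd. Moreover, there is a diagonal minimizer $(b,c)$ with $b_r=-\sigma_{\min}(A)$.

This point locally minimizes $\Phi$ among diagonal pairs subject to $\Theta\le0$, $w_kb_k\ge1/2$ for $k<r$, and $b_r\le-1/2$. The constraint $c\ge0$ may be omitted, since replacing $c$ by $|c|$ preserves feasibility and the value. As $b^\circ\ne0$, the derivative of $\Theta$ along $(0,c)$ is negative. So the active constraints have independent gradients, and the KKT conditions hold.

Let $\omega/2\ge0$ be the multiplier of $\Theta$, and put $s_k=b_k^2+c_k^2$ and $u_k=s_k+\omega$. Then
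$$c_ku_k=\frac\omega q\sum_lc_l,\qquad b_r(u_r-1)\le\omega t,\qquad b_k(u_k-g_k)=\omega tw_k\quad\text{if }w_kb_k>\tfrac12.\tag{3.15}$$
Since $c\ne0$, we have $\omega>0$, and so $\Theta=0$. Put $\pi_k=\omega/u_k\in(0,1)$. Then $\sum_k\pi_k=q$ and $c_k=\pi_k\sum_lc_l/q$. In particular $(b,c)\in\mathcal M$.

#### 3.4.2 The boundary is not attained

It remains to exclude $b_r=-1/2$. Suppose that it holds. The largest-ratio argument of Section 3.3.4 gives $b_k\le w_k$ and $t\le1$. The middle relation in (3.15) then gives
$$3\omega+c_r^2\ge3/4.\tag{3.16}$$

We bound $c_r$ by comparison with a test point. For diagonal pairs,
$$4\Phi=\sum_k\big[(s_k-g_k)^2+2g_kc_k^2\big]\ge\sum_k(g_k-b_k^2)^2.\tag{3.17}$$
Take $b'=(w_1,\dots,w_{r-1},-1/2)$. Take $c'_k$ proportional to $1/(4g_k+1)$, normalized by $\sum_kg_kc_k'^2=9/16$. Then
$$\Big(\sum_kc_k'\Big)^2\Big/q_\star=\sum_k(4g_k+1)c_k'^2=\|b'-w\|^2+\|c'\|^2,$$
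so $(b',c')\in\mathcal R$. Consequently
$$4\Phi(b,c)\le4\Phi(b',c')\le\tfrac{81}{256}+\tfrac9{16}+\tfrac98<2.01.$$

By (3.17), $\|c\|^2<1.01$. For $k<r$ we have $w_k+b_k\ge w_k+1/(2w_k)\ge3/2$. Hence $\sum_{k<r}(w_k-b_k)^2\le\frac49(2.01-\frac9{16})<0.65$. Therefore
$$\Big(\sum_lc_l\Big)^2\Big/q=\|b^\circ\|^2+\|c\|^2\le\|b-w\|^2+\|c\|^2<4,\qquad\text{and so}\qquad c_r^2\le4\pi_r^2/q.\tag{3.18}$$

*Suppose $q\le1/9$.* Then $\pi_r\le q$ gives $c_r^2\le4/9$, and $\omega=s_r\pi_r/(1-\pi_r)\le25/288$. Thus $3\omega+c_r^2<0.71$, contradicting (3.16).

*Suppose $q\le q_\star-2$.* Let $z=\min(4\omega,1)$. Since $u_k\le g_k+\omega+c_k^2$,
$$\pi_k\ge\frac\omega{g_k+\omega}-\frac{\omega c_k^2}{(g_k+\omega)^2}\ge z\Big(\frac1{4g_k+1}-\frac{c_k^2}4\Big).$$
Summing gives $q/z\ge q_\star-1/3$.

If $z<1$, then $s_r\ge1/4$ gives $\pi_r\le z/(1+z)$, so $\pi_r^2\le z/4$. By (3.16) and (3.18), $1-z\le\frac43c_r^2\le4z/(3q)$. Thus $q/z\le q+4/3$, which also holds when $z=1$. We conclude that $q\ge q_\star-5/3$, a contradiction. ∎

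## 4 Discussion

Correct prior information on the factors can damage the landscape of matrix completion, and more information of the same kind repairs it. CPF is one route to a benign landscape. Sufficiently many generic constraints are another, and they need no symmetry.

Several questions remain. Theorem 2.1 leaves a window of width at most $5$ in $\delta$, so it identifies the critical fraction exactly only as $r\to\infty$. The rank is fixed as $n\to\infty$, and the observations are noiseless. On the null set $\mathcal N_r$, which can contain equal singular values at even rank, we exclude traps of fixed depth but not minima of vanishing depth. We also do not estimate how often gradient descent finds the trap in part (b), or treat sparse random maps such as that of [16].

## A Proofs of Auxiliary Results

### A.1 Preliminaries

**Sampling error.** Define
$$\mathfrak e(M,M')=p^{-1}\langle\mathcal P_\Omega M,M'\rangle-\langle M,M'\rangle,\qquad \rho=\|p^{-1}\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-\mathbf 1\mathbf 1^\top\|_{\rm op}.$$
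Then $2f=F+\mathcal E+2\lambda G_\alpha$, where $\mathcal E(Z)=\mathfrak e(XY^\top-M^\star,XY^\top-M^\star)$. We use the deterministic inequality of Chen and Li [5], restated in [6, Lemma A.1]:
$$|\mathfrak e(XY^\top,X'Y'^\top)|\le\rho\Big(\sum_i\|X_{i,\cdot}\|^2\|X'_{i,\cdot}\|^2\Big)^{1/2}\Big(\sum_j\|Y_{j,\cdot}\|^2\|Y'_{j,\cdot}\|^2\Big)^{1/2}.\tag{A.1}$$
Expanding $\mathcal E$ and its derivatives gives
$$|\mathcal E(Z)|,\ \ |\langle\nabla\mathcal E(Z),D\rangle|,\ \ \tfrac12|\nabla^2\mathcal E(Z)[D,D]|\ \le\ 8\rho\max\big(\|Z\|_{2,4}^4,\|D\|_{2,4}^4,\|W\|_{2,4}^4\big).\tag{A.2}$$

**The penalty.** The function $G_\alpha$ is convex and $C^2$. It satisfies $G_\alpha(Z)\le\|Z\|_{2,4}^4$ and $\nabla^2G_\alpha(Z)[D,D]\le12\|Z\|_{2,4}^2\|D\|_{2,4}^2$. The rows of $W$ have norm at most $\alpha$, and $\lambda\alpha^2\to0$. So $G_\alpha(W)=0$ and $W$ is flat. Since $(x-2\alpha)_+^4\ge x^4/16-\alpha^2x^2$ for $x\ge0$, both $Z_0=0$ and $Z_0=W$ satisfy
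$$\langle\nabla G_\alpha(Z),Z-Z_0\rangle\ge G_\alpha(Z)\ge\tfrac1{16}\|Z-Z_0\|_{2,4}^4-\alpha^2\|Z-Z_0\|^2.\tag{A.3}$$

**Two convex problems.** Let $h(Z)=\frac14\|Z^\top Z\|^2$. We have $\nabla^2h(Z)[D,D]\ge\frac12\|Z^\top D+D^\top Z\|^2$. Integrating along a segment gives
$$\langle\nabla h(Z+D)-\nabla h(Z),D\rangle\ge\tfrac16\|D^\top D\|^2\ge\|D\|^4/(6r).\tag{A.4}$$
For $E,B\in\mathbb R^{2r\times r}$ and $S\succ0$, define the unique minimizers
$$T_n(E)=\arg\min_{Z\in L}\big\{h(Z)-\langle Z,QE\rangle\big\},\qquad R_n(S,B)=\arg\min_{Z\in L,\ Q^\top Z=B}\langle Z,ZS\rangle.$$
The first is bounded in $n$, since $h(Z)\ge\|Z\|^4/(4r)$. Section A.2 shows that (T1) below makes the second well defined and bounded.

**Typical sequences.** A sequence of realizations is *typical* if it has the following properties.

- **(T1)** For all $a<\sqrt q$ and $a'<\sqrt\delta$, eventually $\|D_\perp\|_*\ge a\|D\|$ for all $D\in L_0$, and $\|\Lambda_\perp\|_*\ge a'\|\Lambda\|$ for all $\Lambda\in L^\perp$.
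- **(T2)** Eventually $256\rho\le\lambda$, and $|\mathfrak e(M,M)|\le\frac12\|M\|^2$ for all $M$ of the form $U^\star A_1^\top+A_2V^{\star\top}$.
- **(T3)** The sequences $T_n(E)$ and $R_n(S,B)$ are flat for all rational $E$, $B$ and $S\succ0$.

These amount to countably many conditions. We check that each holds with high probability, or in probability. A diagonal argument then gives the subsequence property stated in Section 3.2.

For (T1) we use Gordon's theorem [11], in the form given by Gaussian concentration [17, Section 3]. It states that a uniformly random subspace of codimension $k$ misses a closed subset of the unit sphere of Gaussian width $w<k/\sqrt{k+1}$ with probability at least $1-\exp\big(-\frac12(k/\sqrt{k+1}-w)^2\big)$. The set of unit vectors $D\in W^\perp$ with $\|D_\perp\|_*\le a$ has width at most $\sqrt2\,r+a(\sqrt n+\sqrt r)$. Inside $W^\perp$, the subspaces $L_0$ and $L^\perp$ are uniform, with codimensions $(q+o(1))n$ and $(\delta+o(1))n$. This gives (T1).

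Property (T2) follows from the bound $\rho=O(\sqrt{n/p})$ of [2] and the tangent-space isometry of [4]. Both hold with high probability under Assumption 2; see also [6, Lemmas A.2 and A.3].

For (T3), let $D$ be either minimizer. The law of $L$ is invariant under left multiplication by orthogonal matrices that fix $Q$, and $D$ is equivariant. Averaging over this group gives $\mathbb E\big[\|D_\perp\|_{2,4}^4/\|D\|^4\big]\le3n/(n-2r)^2$, with $0/0=0$. Incoherence gives $\|QQ^\top D\|_{2,4}^4=O(1/n)\|D\|^4$. Since $\lambda=o(n)$, (T3) holds in probability.

The next lemma derives the implicit ridge penalty from (T1).

**Lemma A.1.** *Assume (T1), and fix $S\succeq0$. Let $Z_n\in L$ have profiles tending to $(B,C)$. Let $\Lambda_n\in L^\perp$ satisfy $Q^\top\Lambda_n\to E$ and $(\Lambda_n)_\perp-(Z_n)_\perp S\to0$.*

1. *If $\operatorname{rank}S\le\delta$, then $\langle C^2,S\rangle=0$.*
2. *Otherwise, let $\omega>0$ be the unique solution of $\omega\operatorname{tr}(S+\omega)^{-1}=q$. Then $E=-\omega B^\circ$, $\Theta(B,C)=0$, and $C=\nu(S+\omega)^{-1}$ for some $\nu\ge0$.*

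*Proof.* Put $\kappa=\langle C^2,S\rangle$. Apply (T1) to $P_{L_0}Z_n$ and to $\Lambda_n$, and use their orthogonality. In the limit,
$$q(\|B^\circ\|^2+\|C\|^2)\le(\operatorname{tr}C)^2,\qquad \delta(\|E\|^2+\|CS\|^2)\le\|CS\|_*^2,\qquad \langle E,B^\circ\rangle=-\kappa.$$

In case 1, $\|CS\|_*^2\le\delta\|CS\|^2$. So $E=0$ and $\kappa=0$.

In case 2, we have $\operatorname{tr}S(S+\omega)^{-1}=\delta$, and Cauchy–Schwarz gives
$$(\operatorname{tr}C)^2\le\langle C^2,S+\omega\rangle\,q/\omega,\qquad \|CS\|_*^2\le\langle C^2,S(S+\omega)\rangle\,\delta.$$
Hence $\omega\|B^\circ\|^2\le\kappa$ and $\|E\|^2\le\omega\kappa$. It follows that
$$\|E+\omega B^\circ\|^2\le\omega\kappa-2\omega\kappa+\omega\kappa=0.$$
So $E=-\omega B^\circ$ and $\omega\|B^\circ\|^2=\kappa$. Both inequalities involving $\operatorname{tr}C$ are therefore equalities. The first gives $\Theta=0$. The second makes $C(S+\omega)^{1/2}$ a multiple of $(S+\omega)^{-1/2}$. ∎

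### A.2 Proof of Lemma 3.1

**Part 1.** All claims except surjectivity are immediate from (T1). Let $E\perp B_\star$, and decompose $QE=D+\Lambda$ with $D\in L_0$ and $\Lambda\in L^\perp$. Then $\Lambda_\perp=-D_\perp$, so (T1) gives $\|\Lambda\|=O(\|D\|)$. Hence $\|E\|=O(\|P_{L_0}QE\|)$. Since also $QB_\star=W\in L$, the adjoint of $Z\mapsto Q^\top Z$ on $L$ is bounded below. So this map has a linear right inverse $J_n$ of bounded norm.

**Part 2.** This follows from (A.2), (A.3), (T2) and $G_\alpha(Z)\le\|Z\|_{2,4}^4$.

**Part 3.** Let $\Pi$ be the projector onto $\{Z\in L:Q^\top Z=0\}$, and let $\mathcal S$ denote right multiplication by $S$. With the inverse taken on the range of $\Pi$,
$$R_n(S,B)=J_nB-(\Pi\mathcal S\Pi)^{-1}\Pi\mathcal SJ_nB.$$
Thus $R_n$ and all its derivatives are locally bounded on $S\succ0$, uniformly in $n$. By (T3), every sequence $R_n(S,B)$ is nearly flat.

For $(B,C)\in\mathcal M$, define
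$$S_C=(\operatorname{tr}C/q)\,C^{-1}-I\succ0,\qquad \Psi_n(B,C)=R_n(S_C,B).$$
Write $Z_n=\Psi_n(B,C)$. By optimality, $(Z_n)_\perp S_C$ is orthogonal to the range of $\Pi$. Hence the bounded sequence
$$\Lambda_n=(Z_n)_\perp S_C-QJ_n^*\big((Z_n)_\perp S_C\big)$$
lies in $L^\perp$.

Lemma A.1 applies along convergent subsequences, with $\omega=1$. It shows that every limit profile of $Z_n$ has the form $(B,aC)$, with $a\ge0$ and $\Theta(B,aC)=0$. Since $\Theta(B,C)=0$ and $B^\circ\ne0$, we get $a=1$. ∎

### A.3 Proof of Lemma 3.2

**Boundedness.** Pair the first-order condition with $\hat Z_n$. By (A.2), (A.3) and (T2),
$$0\ge\|\hat Z_n\|^4/r-(g_1+o(1))\|\hat Z_n\|^2-o(1).$$
So $\hat Z_n$ is bounded. Pass to a subsequence whose profiles tend to $\zeta=(B,C)$, and put $S=B^\top B+C^2$.

**Removing the sampling error.** Take a rational $E$ with $\|E-HB\|<\eta$. Put $Z_n'=T_n(E)$ and $D=\hat Z_n-Z_n'$. We have
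$$\nabla F(Z)=\nabla h(Z)-QHQ^\top Z,\qquad P_L\nabla h(Z_n')=P_LQE.$$
Convexity gives $\langle\nabla G_\alpha(\hat Z_n),D\rangle\ge G_\alpha(\hat Z_n)-G_\alpha(Z_n')$. Pair the first-order condition with $D$, and apply (A.2) separately to the directions $\hat Z_n$ and $Z'_n$. By (A.3), (A.4) and the flatness of $Z_n'$,
$$0\ge\frac{\|D\|^4}{6r}-\eta\|D\|+\Big(\frac\lambda8-16\rho\Big)\|\hat Z_n\|_{2,4}^4-o(1).$$
The coefficient in parentheses is at least $\lambda/16$. Thus $\limsup\|D\|\le(6r\eta)^{1/3}$ and $\limsup\lambda\|\hat Z_n\|_{2,4}^4=O(\eta^{4/3})$. Also $\|P_L\nabla F(\hat Z_n)\|=O(\|D\|+\eta)$.

Letting $\eta\to0$ shows that $\hat Z_n$ is flat and that
$$P_L\nabla F(\hat Z_n)\to0.\tag{A.5}$$
The Hessians of $\mathcal E$ and $\lambda G_\alpha$ at $\hat Z_n$ tend to zero in flat directions, and $\nabla^2F(\hat Z_n)$ is bounded. The second-order condition therefore gives
$$\liminf\nabla^2F(\hat Z_n)[D_n,D_n]\ge0\quad\text{for every nearly flat }D_n.\tag{A.6}$$

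We may now apply Lemma A.1 with $\Lambda_n=P_{L^\perp}\nabla F(\hat Z_n)$. By (A.5), its hypotheses hold with $E=BS-HB$.

**The case $C=0$ is impossible.** In this case $B^\circ=0$, so $\hat Z_n-tW\to0$. Pairing (A.5) with $W$ gives $t^3=t$. Since $\nabla^2F(0)[W,W]<0$, (A.6) excludes $t=0$. By symmetry we may assume $\Delta=\hat Z_n-W\to0$.

Denote the blocks of $\Delta$ and $W$ by subscripts $X$ and $Y$. Let
$$\ell=\Delta_XW_Y^\top+W_X\Delta_Y^\top,\qquad R=\Delta_X\Delta_Y^\top,\qquad \mathcal Q(\Delta)=\nabla^2F(W)[\Delta,\Delta].$$
The two expressions in (3.1) give
$$\mathcal Q(\Delta)\ge2\|\ell\|^2,\qquad \mathcal Q(\Delta)\ge\tfrac12\|W\Delta^\top+\Delta W^\top\|^2\ge\tfrac12\|\Delta_\perp\|^2.$$
By (T1), the bounded seminorm $\sqrt{\mathcal Q}$ controls the $L_0$-component of $\Delta$. As $\mathcal Q(W)=2\|\Gamma\|^2$, the triangle inequality shows that it controls the $W$-component too. So $\mathcal Q(\Delta)\ge c\|\Delta\|^2$ on $L$, for some $c>0$ independent of $n$.

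By (A.1) and (T2),
$$\langle\nabla\mathcal E(\hat Z_n),\Delta\rangle=2\,\mathfrak e(\ell+R,\ell+2R)\ge-\|\ell\|^2-10\rho\big(\|\Delta\|_{2,4}^4+\alpha^2\|\Delta\|^2\big).$$
Also $\langle\nabla F(\hat Z_n),\Delta\rangle=\mathcal Q(\Delta)+O(\|\Delta\|^3)$. Together with (A.3), the first-order condition gives
$$0\ge\tfrac12\mathcal Q(\Delta)-o(1)\|\Delta\|^2.$$
Hence $\hat Z_n=W$ for large $n$, contrary to the hypothesis.

**The case $C\ne0$ gives a stable point.** Here $\langle C^2,S\rangle>0$, so case 2 of Lemma A.1 applies, with $\nu>0$. This is (3.2). It implies $S\succeq C^2\succ0$, $\zeta\in\mathcal M$ and $S_C=S/\omega$.

The difference $D=\hat Z_n-R_n(S,Q^\top\hat Z_n)$ lies in the range of $\Pi$. By the optimality of $R_n$ and (A.5),
$$\langle D,DS\rangle=\langle D,\hat Z_nS\rangle=\langle D,\nabla F(\hat Z_n)\rangle+o(1)\to0.$$
Since $R_n$ is unchanged when $S$ is rescaled, $\hat Z_n-\Psi_n(\zeta)\to0$.

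Finally, let $\zeta(s)$ be a smooth curve in $\mathcal M$ with $\zeta(0)=\zeta$, and put $Z_n(s)=\Psi_n(\zeta(s))$. The functions $F(Z_n(s))$ converge pointwise to $\Phi(\zeta(s))$ and have locally uniformly bounded third derivatives. So their second derivatives converge:
$$(\Phi\circ\zeta)''(0)=\lim_n\Big(\nabla^2F(Z_n(0))[\dot Z_n(0),\dot Z_n(0)]+\langle\nabla F(Z_n(0)),\ddot Z_n(0)\rangle\Big).$$
The last term tends to zero by (A.5). The sequence $\dot Z_n(0)$ is nearly flat, because difference quotients approximate it uniformly in $n$. By (A.6), the limit is nonnegative.

Since $\mathcal L=\Phi$ on $\mathcal M$ and $\nabla\mathcal L(\zeta)=0$, this limit equals $\nabla^2\mathcal L(\zeta)[\dot\zeta(0),\dot\zeta(0)]$. Hence $\zeta$ is stable. ∎
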